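# The Price of Prediction Errors in Online Control of Federated Learning with Edge Provisioning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jin et al. control federated learning over cloud-edge networks from predicted transfer costs. Their competitive ratio grows with the spread of the costs and has a remainder of order $\sqrt{V/T}$, where $V$ is the variation of the inputs over $T$ epochs. We give a polynomial-time randomized algorithm with ratio $O((\rho+\kappa)\log M\log N)$, plus an additive term that is linear in the prediction error. Here $M$ bounds the edges in a network, $N$ is the number of devices times an effective horizon, $\rho$ bounds the fluctuation of each switching cost, and $\kappa$ is a chosen tolerance. Edge-to-cloud errors of up to $\kappa$ times the switching cost cause no additive loss, and the remainder falls to $O(V/T)$. We assume an oblivious adversary, known ranges for the switching costs, and no binding edge capacity. We also prove a matching lower bound for algorithms of unlimited running time. It holds in a range that includes $M=N^{\Theta(1)}$, $\rho\le\sqrt N$ and $\kappa\le N^{o(1/\log\log N)}$. In that range, prediction errors multiply the whole factor $\log M\log N$.**

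## I. Introduction

A provider that runs federated learning at the network edge decides, in every epoch, which edges to keep on, where each device sends its data, and how accurately the edges train. Jin, Jiao, Qian, Zhang and Lu [1] formulated this task as a mixed integer program in which transfer costs are learned only after each decision. Their main theorem bounds the competitive ratio by $\epsilon_2\epsilon_3+O(T^{2(\epsilon_1-1)})$, where $T^{\epsilon_1}=V^{1/4}T^{3/4}$. It leaves three questions open.

First, can the ratio be freed from the spread of the costs? The constant $\epsilon_2$ contains the quotient of the largest and smallest non-switching cost of an epoch, so one expensive edge makes it arbitrarily large.

Second, must the predictions become accurate? The remainder vanishes only if $V=o(T)$, which fails for bandwidths that fluctuate persistently.

Third, what is the best possible ratio? No lower bound is given in [1].

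Work on online covering answers these questions only in part. Ratios of order $\log M\log N$ are known when the current costs are visible [2]–[4]. The best published unconditional lower bound, due to Levin [7], comes within a $\log\log$ factor. None of these results involves a cost that is revealed after the decision.

We first design an algorithm for the problem of [1], under the three assumptions in Section II. Theorem 1 shows that it loses a constant factor on assignment costs, $O(\log N)$ on running costs, and $O((\rho+\kappa)\log M\log N)$ on switching costs. Its additive term counts the device-to-edge errors and only the excess of each edge-to-cloud error over the tolerance.

We then prove that the ratio is optimal up to a constant, in the parameter range of Theorem 2. The main point is the term $\kappa\log M\log N$. An unexpected charge harms only edges that are on, so a controller might hope to escape it by keeping few edges on and switching often. We use low-degree polynomials to build instances on which this escape is just as expensive.

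Finally, Proposition 1 shows that device-to-edge errors behave differently. An additive term linear in them is unavoidable, whatever the ratio.

## II. System Model and Problem Formulation

### A. System Settings and Models

We use the model of [1]. All inputs are nonnegative. Logarithms written $\log$ have base 2.

**Cloud-Edge Networks:** Network $k\in\mathcal K$ has edges $\mathcal E_k$ and serves devices $\mathcal U_{kt}$ in epoch $t\le T$. We assume $|\mathcal E_k|\le M$ and $|\mathcal U_{kt}|\le n$, with $M\ge2$ and $n\ge1$.

**Control Decisions:** Device $i$ sends a share $x_{ijkt}$ of its data to edge $j$. The bit $y_{jkt}$ says whether that edge is on, with $y_{jk0}=0$. The local accuracy is $\eta_t$.

**Costs:** Device $i$ holds $d_{ikt}$ units of data, and the model has size $m_t$. Unit transfer costs are $a_{ijkt}$ from device to edge and $b_{jkt}$ from edge to cloud. Processing costs are $p_{jkt}$ at an edge and $c_t$ in the cloud. Operating and switching costs are $o_{jkt}$ and $s_{jkt}$. Training takes $\mu/(1-\eta_t)$ aggregations, each with $q_0\log(1/\eta_t)$ local updates. Here $\mu=r_0\ln(1/\varepsilon_0)$ and $q_0$ are the positive constants of [1].

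### B. Problem Formulation and Parameters

**Control Problem $\mathbb P$:** Minimize

$$
\begin{aligned}
\mathcal P=\sum_{t,k,j}\Big\{&\sum_i\Big(d_{ikt}a_{ijkt}+\frac{\mu q_0p_{jkt}\log(1/\eta_t)}{1-\eta_t}\Big)x_{ijkt}\\
&+\Big(o_{jkt}+\frac{\mu m_t(b_{jkt}+c_t)}{1-\eta_t}\Big)y_{jkt}+s_{jkt}[y_{jkt}-y_{jk,t-1}]^+\Big\}
\end{aligned}
$$

subject to

$$\sum_i x_{ijkt}\le y_{jkt}\sum_i d_{ikt},\qquad \sum_j x_{ijkt}\ge1, \tag{1}$$

with $x_{ijkt}\in[0,1]$, $y_{jkt}\in\{0,1\}$ and $\eta_t\in(0,1)$. The offline optimum under the actual inputs is $\mathcal P^*$.

**Predicted Inputs:** Before deciding in epoch $t$, the controller sees that epoch's inputs, except that $a$ and $b$ are replaced by arbitrary nonnegative predictions $\hat a$ and $\hat b$. It sees $a$ and $b$ afterwards.

*Assumption 1:* $\sum_i d_{ikt}\ge|\mathcal U_{kt}|$, as holds when every device has at least one unit of data. The first constraint in (1) then only forbids sending data to an edge that is off, which is its stated purpose in [1].

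*Assumption 2:* Bounds $0<\underline s_{jk}\le s_{jkt}\le\bar s_{jk}\le\rho\,\underline s_{jk}$ are known.

*Assumption 3:* Inputs and predictions do not depend on the controller's random choices.

**Parameters:** Fix a tolerance $\kappa\ge0$, and put

$$w_{jk}=\bar s_{jk}+2\kappa\underline s_{jk},\qquad \tau=\max_{j,k,t}\frac{w_{jk}}{o_{jkt}}.$$

Thus $\tau$ is a break-even time between switching and operating, and it may be infinite. The controller knows a number $N\ge2$ with

$$N\ge n\min\{T,\max\{1,\tau\}\}. \tag{2}$$

If $\tau$ is bounded, $N$ need not grow with $T$. The prediction errors are measured by

$$\Delta_a=\sum_{t,k,i}d_{ikt}\max_j|a_{ijkt}-\hat a_{ijkt}|,\qquad
\Delta_b=\sum_{t,k,j}\big[\mu m_t|b_{jkt}-\hat b_{jkt}|-\kappa\underline s_{jk}\big]^+ .$$

For a solution $I$, define its assignment, running and switching costs:

$$
\begin{aligned}
\mathcal A(I)&=\sum(d_{ikt}a_{ijkt}+\mu q_0p_{jkt})\,x_{ijkt},\\
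\mathcal B(I)&=\sum\big(o_{jkt}+\mu m_t(b_{jkt}+c_t)\big)\,y_{jkt},\\
\mathcal S(I)&=\sum s_{jkt}[y_{jkt}-y_{jk,t-1}]^+ .
\end{aligned}
$$

## III. Algorithm Design

We always choose $\eta_t=1/2$. This loses a factor of at most two and separates the networks, so we drop the index $k$. Set

$$\delta=1/M,\qquad \Lambda=2\min\{M,\lceil\ln(N+1)\rceil\}\ge2 .$$

Algorithm 1 maintains a fractional solution, and Algorithm 2 rounds it. Both use working prices $\hat f_{jt}$ for running an edge and $\hat g_{ijt}$ for assigning a device, which Algorithm 3 supplies.

### A. Online Control Algorithm

Device $i$ can always be served at the *fallback price*

$$R_{it}=\min_j\,(w_j+\hat f_{jt}+\hat g_{ijt}).$$

Let $\mathcal E_{it}(r)=\{j:\hat g_{ijt}\le r\}$, and write $y(S)=\sum_{j\in S}y_j$. The *shortfall* of device $i$ at radius $r$ is

$$u_{it}(y,r)=[1-2y(\mathcal E_{it}(r))]^+ .$$

In epoch $t$ we minimize the smooth convex function

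$$
H_t(y)=\Lambda\hat f_t\cdot y+\frac12\sum_i\int_0^{R_{it}}u_{it}(y,r)^2\,dr
+\Lambda\sum_jw_j\Big[(y_j+\delta)\ln\frac{y_j+\delta}{\tilde y_{j,t-1}+\delta}-y_j\Big].
$$

Each integral is a sum of at most $M+1$ terms. The last sum is the regularizer of Buchbinder, Chen and Naor [4].

**Algorithm 1: Online Control**

1. Set $\tilde y_0=0$. Draw independent uniform thresholds $\theta_j\in[0,1)$ once.
2. In each epoch $t$, obtain $\hat f_t$ and $\hat g_t$ from Algorithm 3.
3. Let $\tilde y_t$ minimize $H_t$ over $[0,1]^{\mathcal E}$.
4. Apply Algorithm 2, and train with $\eta_t=1/2$.

**Algorithm 2: Threshold Rounding**

1. Let $S_t=\{j:\theta_j<\Lambda\tilde y_{jt}\}$.
2. If $S_t$ meets $\mathcal E_{it}(R_{it})$, send all data of device $i$ to an edge of $S_t$ that minimizes $\hat g_{ijt}$. Otherwise send it to an edge attaining $R_{it}$.
3. Keep on exactly $S_t$ and the fallback edges chosen in step 2.

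The output $\bar I$ is feasible by Assumption 1. Fixed thresholds were used for time-varying facility location in [9].

### B. Prediction Correction Algorithm

We charge a deliberately low price now and collect the difference one epoch later. This adapts the delay argument that relates expert learning to metrical task systems [8]. Write $\beta_{jt}=\mu m_tb_{jt}$, $\hat\beta_{jt}=\mu m_t\hat b_{jt}$ and $e_j=\kappa\underline s_j$.

**Algorithm 3: Working Prices** (with $\xi_{j0}=0$)

1. Before the decision, put $\check\beta_{jt}=[\hat\beta_{jt}-e_j]^+$ and return
$$\hat f_{jt}=o_{jt}+\mu m_tc_t+\check\beta_{jt}+\xi_{j,t-1},\qquad \hat g_{ijt}=d_{it}\hat a_{ijt}+\mu q_0p_{jt}.$$
2. After the decision, store $\xi_{jt}=\min\{2e_j,[\beta_{jt}-\check\beta_{jt}]^+\}$.

## IV. Performance Analysis

Define the working costs of a solution by

$$\hat{\mathcal A}=\sum\hat g_{ijt}x_{ijt},\qquad \hat{\mathcal B}=\sum\hat f_{jt}y_{jt},\qquad \mathcal W=\sum w_j[y_{jt}-y_{j,t-1}]^+,$$

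and let

$$\mathcal Q(I)=\hat{\mathcal A}(I)+\Lambda\hat{\mathcal B}(I)+\Lambda\ln(M+1)\,\mathcal W(I).$$

Call a feasible solution *normalized* if $\sum_jx_{ijt}=1$ for all $i$ and $t$. Scaling $x$ down normalizes a solution without raising any cost. For every normalized $I$ we will show

$$
\begin{aligned}
\mathbb E\,\mathcal P(\bar I)&\le2\,\mathbb E\big[(\hat{\mathcal A}+\hat{\mathcal B}+\mathcal W)(\bar I)\big]+2\Delta_a+2\Delta_b\\
&\le10\,\mathcal Q(I)+2\Delta_a+2\Delta_b .
\end{aligned}\tag{3}
$$

Lemma 1 translates between actual and working costs. Lemma 2 bounds the fractional solution, and Lemma 3 bounds the rounding. Write $U_t=\sum_i\int_0^{R_{it}}u_{it}(\tilde y_t,r)\,dr$.

**Lemma 1.** *Every normalized solution satisfies $\mathcal A+\mathcal B+\mathcal S\le\mathcal P$. If $\eta_t=1/2$ throughout, then $\mathcal P\le2(\mathcal A+\mathcal B+\mathcal S)$. Moreover,*

$$|\hat{\mathcal A}-\mathcal A|\le\Delta_a,\quad \mathcal B+\mathcal S\le\hat{\mathcal B}+\mathcal W+\Delta_b,\quad \hat{\mathcal B}\le\mathcal B+\mathcal W+\Delta_b,\quad \mathcal W\le(\rho+2\kappa)\mathcal S .$$

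*Proof.* See Appendix A. □

**Lemma 2.** *For every normalized $I$, we have $\sum_t(\Lambda\hat f_t\cdot\tilde y_t+U_t)\le\mathcal Q(I)$. In every epoch, $\Lambda\sum_jw_j[\tilde y_{jt}-\tilde y_{j,t-1}]^+\le3U_t$.*

*Proof.* See Appendix B. □

**Lemma 3.** *For every normalized $I$, we have $\mathbb E[(\hat{\mathcal A}+\hat{\mathcal B}+\mathcal W)(\bar I)]\le5\,\mathcal Q(I)$.*

*Proof.* See Appendix C. □

**Theorem 1.** *Under Assumptions 1–3, let $\Gamma=(\rho+2\kappa)(1+\ln(M+1))$. For every feasible solution $I$,*

$$\mathbb E\,\mathcal P(\bar I)\le10\big(\mathcal A(I)+\Lambda\mathcal B(I)+\Lambda\Gamma\mathcal S(I)\big)+12\Delta_a+11\Lambda\Delta_b .$$

*In particular,*

$$\mathbb E\,\mathcal P(\bar I)\le10\Lambda\Gamma\,\mathcal P^*+12\Delta_a+11\Lambda\Delta_b,\qquad \Lambda\Gamma=O\big((\rho+\kappa)\log M\cdot\min\{M,\log N\}\big).$$

*With finite precision, the algorithm runs in polynomial time and satisfies the same bounds with a larger absolute constant.*

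*Proof.* See Appendix D. □

To compare with [1], take a fixed pool of devices and edges, bounded inputs, and $\mathcal P^*=\Omega(T)$. Predict each $a$ and $b$ by its previous value, starting from zero. Let $V$ be the largest total variation of one such sequence. Then $\Delta_a+\Delta_b=O(V)$ and $\Lambda\le2M$, so

$$\mathbb E\,\mathcal P(\bar I)/\mathcal P^*\le10\Lambda\Gamma+O(V/T).$$

The remainder in [1] is $O(\sqrt{V/T})$. The two leading constants use different parameters, and we do not claim that ours is smaller on every instance. Ours is bounded however widely the transfer costs differ.

If the edge-to-cloud errors stay within the tolerance, then $\Delta_b=0$ even when $b$ has variation $\Theta(T)$. Given a bound on $m_tb_{jt}$, one can always arrange this by taking $\hat b=0$ and $\kappa$ large enough.

## V. Lower Bounds

### A. Results

**Theorem 2.** *Let $M,N\ge4$, $1\le\rho\le\sqrt N$ and $\kappa\ge0$ satisfy*

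$$\min\{\log M,\log N\}\ge120\,\log\big((2+\kappa)\log M\log N\big)\,\log\log N. \tag{4}$$

*There is $c>0$, depending only on these parameters, with the following property. For every randomized online algorithm, of any running time, there are instances with arbitrarily large $T$ on which its output $\bar I$ satisfies*

$$\mathbb E\,\mathcal P(\bar I)\ge2^{-16}(\rho+\kappa)\log M\log N\cdot\mathcal P^*+cT .$$

*The instances satisfy Assumptions 1–3 and (2). They have one network with at most $M$ edges, at most one device per epoch, and $\Delta_a=\Delta_b=0$.*

*Proof.* The instances are built in Section V-B and analyzed in Appendices E and F. □

In this range, Theorems 1 and 2 show that the optimal ratio on instances with $\Delta_a=\Delta_b=0$ is

$$\Theta\big((\rho+\kappa)\log M\log N\big).$$

The term $cT$ shows that allowing an additive $o(T)$ does not help.

**Proposition 1.** *Let $\gamma\ge1$ and $1\le T'\le T$. For every randomized online algorithm there is an instance with two edges, one device, $\rho=1$ and previous-value predictions, on which $\Delta_a,V\le T'$ and $\mathbb E\,\mathcal P(\bar I)\ge\gamma\mathcal P^*+T'/4$.*

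*Proof.* See Appendix G. □

### B. The Hard Instances

The offline solution stores a hidden polynomial whose values are disclosed one at a time. After each disclosure, a controller with few active edges must replace many of them. A controller with many active edges instead suffers unexpected transfer charges.

**Parameters:** Put $K=1+\kappa/\rho$, $G=\lfloor\frac12\log M\rfloor$ and $L=\lfloor\frac18\log N\rfloor$. Choose $D=2^\nu$ with $KGL\le D<2KGL$. Let $\mathbb F$ be a field whose size $q$ is a power of two in $[1024\nu L^3,2048\nu L^3)$. Set

$$Z=q^\nu,\qquad J=4^LDZ,\qquad T_0=D(J+1).$$

**Edges:** Every edge $j$ has a weight $\omega_j$ and a tag $\sigma\in\{0,1\}^G$.

- A *point edge* $(z,\alpha,\sigma)$ has $z\in\mathbb F^\nu$, $\alpha\in\mathbb F$ and weight $1$.
- A *line edge* $(v,h,\psi,\sigma)$ has $v\in\{0,1\}^\nu$, $h\in\mathbb F^\nu$, a univariate polynomial $\psi$ of degree at most $\nu$, and weight $1/D$.

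Throughout, $p=0$, $c_t=0$, $m_t=d=1$, $\hat a=a$ and $\hat b=0$.

**Blocks:** The input is a sequence of independent blocks, each with epochs $0,\dots,T_0$. Epoch 0 has no device and has $s_j=o_j=\omega_j$. The other epochs have $s_j=\rho\omega_j$ and $o_j=\omega_j/T_0$. After epoch 0, the block becomes *live* with probability $1/\rho$. Otherwise it has no devices. We set $b=0$ except where stated below.

A live block draws a uniformly random multilinear polynomial $F:\mathbb F^\nu\to\mathbb F$. Its values on $\{0,1\}^\nu$ are independent and uniform. The block also draws independent uniform tags: $\sigma_\circ$ for the point edges, and $\sigma_v$ for the line edges with first coordinate $v$. An edge is *alive* while its tag agrees with all disclosed bits of the corresponding hidden tag.

The block has one *stage* of $J+1$ epochs for each $v\in\{0,1\}^\nu$, in a fixed order. The first $J$ epochs of a stage are *regular*.

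**Devices:** Each epoch of stage $v$ has one device. It draws $h\in\mathbb F^\nu$, $\lambda\in\mathbb F\setminus\{0\}$ and $\phi:\mathbb F\to\{0,1\}$ independently and uniformly. Its *eligible* edges are

- the alive point edges $(v+\lambda h,\alpha,\sigma)$ with $\phi(\alpha)=0$, and
- the alive line edges $(v,h,\psi,\sigma)$ with $\psi(0)=F(v)$ and $\phi(\psi(\lambda))=1$.

The transfer cost $a$ is $0$ for eligible edges and $\rho$ for all others.

**Unexpected Charges:** After the decision in each regular epoch of stage $v$, two independent coins are tossed. With probability $G/(8DJ)$, the next bit of $\sigma_\circ$ is disclosed. With probability $G/(8J)$, the next bit of $\sigma_v$ is disclosed. A toss has no effect once its tag is exhausted. An edge that dies through a disclosure has $\mu b_j=\kappa\omega_j$ in that epoch. This error is within the tolerance, since $\underline s_j=\omega_j$.

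**Accounting:** Fix a deterministic algorithm and a live block. Let $X$ be the sum of

- the weight of the edges that are on in epoch 0,
- the weight of all later activations, and
- the number of devices that find no eligible edge on.

Let $Y$ be the weight of the edges that are on in the epoch in which they die. An edge dies at most once, so $Y\le X$.

**Lemma 4.** *Conditioned on the block being live and on all earlier blocks,*

$$3\,\mathbb EX+\frac{16D}{GL}\,\mathbb EY\ge\frac{DZ}2 .$$

*Proof.* See Appendix E. □

## VI. Related Work

**Federated Learning Control:** Resource-aware training is studied in [16], [17]. Jin et al. [1] added edge switching and predicted inputs. The model and the benchmark used here are theirs.

**Online Covering and Facility Location:** Alon et al. obtained $O(\log M\log N)$ ratios for set cover [2] and non-metric facility location [3]. Buchbinder, Chen and Naor [4] allowed time-varying service costs and obtained such a ratio for set cover. Theirs is the closest earlier algorithm, and [14] extends the approach to packing constraints. For exact inputs and $\rho=1$, the order of our ratio is what this line of work suggests. Theorem 1 adds the treatment of prediction errors, a separate factor for each kind of cost, and the effective horizon (2).

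**Online Decisions with Unknown Costs:** Pasteris et al. [10] learn facility locations against a fixed comparator without switching costs. They also optimize a convex surrogate for the connection cost. Predicted actions are studied in [15], and delayed convex costs in [18]. These results do not cover the benchmark of [1].

**Lower Bounds:** For online set cover with $M$ sets and $N$ elements, Korman [5] proved $\Omega(\log M\log N)$ for polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Doron-Arad and Naor [6] proved an unconditional $\Omega(\sqrt M)$ bound for exponentially large $N$. Levin [7] proved the unconditional bound $\Omega(\log M\log N/(\log\log M+\log\log N))$ for $\log^2N\le M\le2^N$.

These bounds concern irrevocable purchases at known prices and say nothing about $\kappa$. Our construction borrows several ingredients. The tags are the binary-tree amplification of [5], [7]. The coloring $\phi$ is the set cover gadget of Lund and Yannakakis [11]. Decoding a polynomial along lines, also from lists, comes from [12], [13]. We combine them to force a choice between frequent switching and exposure to prediction errors.

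## VII. Conclusion

Under Assumptions 1–3 and in the range of Theorem 2, we determined the competitive ratio of the control problem of [1] up to a constant. Bounded edge-to-cloud errors raise the ratio but need no additive term, whereas device-to-edge errors force a linear one. We have not determined the ratio outside that range, the best coefficient of $\Delta_b$, or the effect of binding capacities. The results are theoretical, and we report no experiments.

## Appendix

### A. Proof of Lemma 1

The factors $1/(1-\eta)$ and $\log(1/\eta)/(1-\eta)$ are at least 1, because $\log(1/\eta)\ge\ln(1/\eta)\ge1-\eta$. Both equal 2 at $\eta=1/2$. This proves the two claims about $\mathcal P$. The bound on $|\hat{\mathcal A}-\mathcal A|$ follows from normalization. The bound on $\mathcal W$ follows from $w_j\le(\rho+2\kappa)s_{jt}$.

The number $\check\beta_{jt}+\xi_{jt}$ is the point of $[\check\beta_{jt},\check\beta_{jt}+2e_j]$ nearest to $\beta_{jt}$. That interval contains every nonnegative number within $e_j$ of $\hat\beta_{jt}$. Hence

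$$|\beta_{jt}-\check\beta_{jt}-\xi_{jt}|\le\big[|\beta_{jt}-\hat\beta_{jt}|-e_j\big]^+ .$$

On a maximal interval $[t_1,t_2]$ during which edge $j$ is on,

$$\Big|\sum_{t=t_1}^{t_2}(\xi_{j,t-1}-\xi_{jt})\Big|=|\xi_{j,t_1-1}-\xi_{jt_2}|\le2e_j .$$

If edge $j$ is activated $n_j$ times, it follows that $|\hat{\mathcal B}-\mathcal B|\le\Delta_b+\sum_j2e_jn_j$. Since $\mathcal S+\sum_j2e_jn_j\le\mathcal W$, the two remaining inequalities follow. □

### B. Proof of Lemma 2

Abbreviate $u=u_{it}(\tilde y_t,r)$, and put

$$\ell_{jt}=\ln\frac{\tilde y_{jt}+\delta}{\tilde y_{j,t-1}+\delta},\qquad \pi_{jt}=\sum_i\int_0^{R_{it}}2u\,\mathbf 1[j\in\mathcal E_{it}(r)]\,dr .$$

Then $\partial_jH_t(\tilde y_t)=\Lambda\hat f_{jt}-\pi_{jt}+\Lambda w_j\ell_{jt}$. Let $y_t$ be the on/off vector of $I$. Optimality gives $\nabla H_t(\tilde y_t)\cdot(\tilde y_t-y_t)\le0$, that is,

$$\Lambda\hat f_t\cdot(\tilde y_t-y_t)+\pi_t\cdot(y_t-\tilde y_t)\le\Lambda\sum_jw_j\ell_{jt}(y_{jt}-\tilde y_{jt}). \tag{5}$$

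Let $g^*_{it}=\min\{\hat g_{ijt}:y_{jt}=1\}$, so that $\sum_{t,i}g^*_{it}\le\hat{\mathcal A}(I)$. We have

$$\pi_t\cdot(y_t-\tilde y_t)=\sum_i\int_0^{R_{it}}2u\,\big(y_t(\mathcal E_{it}(r))-\tilde y_t(\mathcal E_{it}(r))\big)\,dr .$$

Whenever $u>0$, we have $\tilde y_t(\mathcal E_{it}(r))=(1-u)/2<1/2$. For $r\ge g^*_{it}$ we have $y_t(\mathcal E_{it}(r))\ge1$, so the integrand is at least $u$. For $r<g^*_{it}$ it is at least $-u(1-u)\ge u-1$. Therefore

$$\pi_t\cdot(y_t-\tilde y_t)\ge U_t-\sum_ig^*_{it}. \tag{6}$$

Over each maximal interval with $y_{jt}=1$, the terms $\ell_{jt}$ telescope to at most $\ln((1+\delta)/\delta)=\ln(M+1)$. Also, whichever way $\tilde y_j$ moves,

$$\tilde y_{jt}\ell_{jt}\ge\int_{\tilde y_{j,t-1}}^{\tilde y_{jt}}\frac{z}{z+\delta}\,dz .$$

Since $\tilde y_{j0}=0$, this gives $\sum_t\tilde y_{jt}\ell_{jt}\ge0$. So the right side of (5) sums over $t$ to at most $\Lambda\ln(M+1)\mathcal W(I)$. Together with (6), this proves the first claim.

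For the second claim, suppose $\tilde y_{jt}>\tilde y_{j,t-1}$. Then $\tilde y_{jt}>0$, so $\partial_jH_t(\tilde y_t)\le0$ and $\Lambda w_j\ell_{jt}\le\pi_{jt}$. The inequality $\ln z\ge1-1/z$ gives $\tilde y_{jt}-\tilde y_{j,t-1}\le(\tilde y_{jt}+\delta)\ell_{jt}$. Hence

$$
\begin{aligned}
\Lambda\sum_jw_j[\tilde y_{jt}-\tilde y_{j,t-1}]^+&\le\sum_j(\tilde y_{jt}+\delta)\pi_{jt}\\
&\le\sum_i\int_0^{R_{it}}2u\,\big(\tilde y_t(\mathcal E_{it}(r))+1\big)\,dr\le3U_t .\qquad\square
\end{aligned}
$$

### C. Proof of Lemma 3

By Assumption 3, $\tilde y_t$ is independent of the thresholds. Thus

$$\Pr[j\in S_t]\le\Lambda\tilde y_{jt},\qquad \Pr[j\in S_t\setminus S_{t-1}]\le\Lambda[\tilde y_{jt}-\tilde y_{j,t-1}]^+ .$$

By Lemma 2, the expected working cost of running $S_t$ and activating $S_t\setminus S_{t-1}$ is at most $\Lambda\hat f_t\cdot\tilde y_t+3U_t$.

Charge each device for its assignment. If it uses a fallback edge, also charge it for activating and running that edge. This covers all remaining working costs. The charge to device $i$ is

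$$\min\Big\{R_{it},\min_{j\in S_t}\hat g_{ijt}\Big\}=\int_0^{R_{it}}\mathbf 1[S_t\cap\mathcal E_{it}(r)=\emptyset]\,dr .$$

Put $z=\tilde y_t(\mathcal E_{it}(r))$. The event in the integral has probability $\prod_{j\in\mathcal E_{it}(r)}[1-\Lambda\tilde y_{jt}]^+$. There are two cases.

- If $\Lambda=2M$, this is at most $[1-2z]^+=u$, because some factor has $\tilde y_{jt}\ge z/M$. (If $\mathcal E_{it}(r)$ is empty, then $u=1$.)
- Otherwise it is at most $e^{-\Lambda z}\le u+e^{-\Lambda/2}\le u+1/N$, by convexity on $[0,1/2]$ and monotonicity beyond.

The expected total working cost is therefore at most

$$\sum_t(\Lambda\hat f_t\cdot\tilde y_t+4U_t)+\frac1N\sum_{t,i}R_{it}\le4\mathcal Q(I)+\frac1N\sum_{t,i}R_{it}.$$

Let $j(i,t)$ be an active edge of $I$ attaining $g^*_{it}$. Using it in the definition of $R_{it}$ gives

$$\sum_{t,i}R_{it}\le\hat{\mathcal A}(I)+n\hat{\mathcal B}(I)+\sum_{t,i}w_{j(i,t)} .$$

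The last sum is at most $nT\,\mathcal W(I)$, since $I$ activates each such edge at least once. If $\tau$ is finite, it is also at most $n\tau\hat{\mathcal B}(I)$, since $w_j\le\tau o_{jt}\le\tau\hat f_{jt}$. By (2) and $\Lambda\ge2$,

$$\frac1N\sum_{t,i}R_{it}\le\hat{\mathcal A}(I)+2\hat{\mathcal B}(I)+\mathcal W(I)\le\mathcal Q(I).\qquad\square$$

### D. Proof of Theorem 1

Normalize $I$ and sum the lemmas over the networks. Lemmas 1 and 3 give (3). Lemma 1 also gives

$$\mathcal Q(I)\le\mathcal A(I)+\Lambda\mathcal B(I)+\Lambda\Gamma\mathcal S(I)+\Delta_a+\Lambda\Delta_b .$$

Substituting in (3) and using $2\le\Lambda$ proves the first bound. The second follows from $\mathcal A+\mathcal B+\mathcal S\le\mathcal P$ by taking the infimum over $I$.

It remains to treat finite precision. Let $\Theta$ be a Lipschitz constant of $\nabla H_t$ on the box; one of polynomial bit length is immediate from the formula for $H_t$. The ellipsoid method finds an $\varepsilon'$-optimal point $y'$ in time polynomial in the input length and $\log(1/\varepsilon')$. One projected gradient step of size $1/\Theta$ gives a point $y$ with $\|y-y'\|_2^2\le2\varepsilon'/\Theta$. This point exactly minimizes $H_t$ plus the linear function with coefficient vector

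$$\zeta=\nabla H_t(y')-\nabla H_t(y)+\Theta(y-y').$$

Any rounding error in the gradient is simply added to $\zeta$. So we can ensure $\|\zeta\|_1\le\varepsilon_t:=\min_j\underline s_j/t^2$ in polynomial time.

This adds at most $\varepsilon_t$ to (5) and at most $2\varepsilon_t$ to the second claim of Lemma 2. The total extra cost in a network is $O(\min_j\underline s_j)$. If the network ever has a device, this is $O(1)$ times the switching cost of $I$ in that network. Until the first device arrives, we keep the exact minimizer $\tilde y_t=0$. □

### E. Proof of Lemma 4

Let $\Pi_t$ be the set of point edges that are on and alive when the decision of epoch $t$ is made. Let $\Psi_t$ be the corresponding set of line edges of the current stage. Below, $\sum_t$ ranges over the $DJ$ regular epochs unless stated otherwise. We bound three quantities and then show that they cannot all be small.

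*Replacement.* Let $C_v$ be the sum of $|\Pi_t\triangle\Pi_{t-1}|$ over all epochs of stage $v$. An edge enters $\Pi_t$ only by activation. Every exit follows an entry or membership in $\Pi_0$. Hence

$$\sum_vC_v\le2X. \tag{7}$$

*Exposure.* Let $\chi_t$ indicate that neither $\sigma_\circ$ nor the current stage's tag is exhausted at the decision of epoch $t$. The expected number of successful tosses for each tag is $G/8$. Markov's inequality gives $\Pr[\chi_t=0]\le1/4$.

Undisclosed bits are uniform given the past. So when $\chi_t=1$ in a regular epoch, an edge of $\Pi_t$ dies with probability $G/(16DJ)$. An edge of $\Psi_t$, which has weight $1/D$, dies with probability $G/(16J)$. Therefore

$$\mathbb EY\ge\frac G{16DJ}\sum_t\mathbb E\big[\chi_t(|\Pi_t|+|\Psi_t|)\big]. \tag{8}$$

*Unprepared requests.* Fix a regular epoch $t$ of stage $v$. For a pair $(h,\lambda)$, its *point list* consists of the edges of $\Pi_t$ at $v+\lambda h$. Its *line list* consists of the edges of $\Psi_t$ with direction $h$. Call the pair *open* if

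- both lists have at most $L$ edges, and
- no value $\alpha$ in the point list and polynomial $\psi$ in the line list satisfy both $\psi(0)=F(v)$ and $\psi(\lambda)=\alpha$.

Let $O_t$ be the fraction of pairs that are open.

Suppose the next device draws an open pair. With probability at least $4^{-L}$, its coloring $\phi$ is 1 on all listed values $\alpha$, and 0 on $\psi(\lambda)$ for all listed $\psi$ with $\psi(0)=F(v)$. Then no edge that was on in epoch $t$ is eligible in epoch $t+1$, so $X$ grows by at least $1/D$ in that epoch. Thus

$$\mathbb EX\ge\frac{4^{-L}}D\sum_t\mathbb EO_t=\frac ZJ\sum_t\mathbb EO_t. \tag{9}$$

*Old edges rarely help.* Let $\Pi^{\rm old}$ be the set $\Pi$ of the epoch just before stage $v$. If $\Pi^{\rm old}$ has at most $L$ edges at $z$, let $\mathrm{Old}(z)$ be the set of their values. Otherwise let $\mathrm{Old}(z)=\emptyset$. These sets are independent of $F(v)$, because earlier inputs depend on $F$ only through its values at earlier stages.

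Fix $h$. Call a polynomial $\psi$ of degree at most $\nu$ *popular* if $\psi(\lambda)\in\mathrm{Old}(v+\lambda h)$ for at least $q/(16L)$ nonzero $\lambda$. There are at most $Lq$ pairs $(\lambda,\alpha)$ with $\alpha\in\mathrm{Old}(v+\lambda h)$. Two distinct polynomials share at most $\nu$ of them. So $32L^2$ popular polynomials would cover at least

$$2Lq-512\nu L^4>Lq$$

pairs, which is impossible. Consequently, the probability that some popular polynomial has $\psi(0)=F(v)$ is at most $32L^2/q\le1/32$.

Now draw $(h,\lambda)$ uniformly and independently of everything else. Say that an *old match* occurs if the line list has at most $L$ edges and one of them satisfies $\psi(0)=F(v)$ and $\psi(\lambda)\in\mathrm{Old}(v+\lambda h)$. The line list does not depend on $\lambda$. If no popular polynomial has $\psi(0)=F(v)$, an old match occurs for fewer than $q/16$ of the $q-1$ values of $\lambda$. So an old match has probability at most $1/32+1/8\le1/4$.

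*Combining the bounds.* At least one of the following events occurs:

1. the pair is open;
2. $\chi_t=0$;
3. $\chi_t=1$ and one of the two lists has more than $L$ edges;
4. $\Pi_t$ and $\Pi^{\rm old}$ differ at $v+\lambda h$;
5. an old match occurs.

Both $h$ and $v+\lambda h$ are uniform on $Z$ values, and $|\Pi_t\triangle\Pi^{\rm old}|\le C_v$. Events 2 and 5 each have probability at most $1/4$. A union bound gives

$$\mathbb E\Big[O_t+\frac{\chi_t(|\Pi_t|+|\Psi_t|)}{LZ}+\frac{C_v}Z\Big]\ge\frac12 .$$

Sum over the regular epochs and apply (7)–(9):

$$\frac JZ\,\mathbb EX+\frac{16DJ}{GLZ}\,\mathbb EY+\frac{2J}Z\,\mathbb EX\ge\frac{DJ}2 .$$

Multiplying by $Z/J$ finishes the proof. □

### F. Proof of Theorem 2

*Sizes.* Put $\Xi=\log((2+\kappa)\log M\log N)$. Then $1\le\nu\le\Xi\le\log N$, where the last inequality uses (4). Hence $q\le4\log^4N$, and

$$\log q^{3\nu+2}\le30\,\Xi\log\log N\le\tfrac14\min\{\log M,\log N\}.$$

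The number of edges is $2^G(Zq+DZq^{\nu+1})\le2^Gq^{3\nu+2}\le M$. Since $K\le D$,

$$\tau=(\rho+2\kappa)T_0\le4\rho\,4^LD^3Z\le\rho\,4^Lq^{3\nu+2}\le N .$$

So (2) holds for any number of blocks. Also, (4) gives $GL\ge\frac1{64}\log M\log N$.

*Offline cost.* In a block that is not live, keep all edges off. In a live block, keep on from epoch 0 the edges

$$(z,F(z),\sigma_\circ)\ \text{ for all } z,\qquad (v,h,\lambda\mapsto F(v+\lambda h),\sigma_v)\ \text{ for all } v,h .$$

They have total weight $2Z$ and never die. Each device has an eligible edge among them: the point edge if $\phi(F(v+\lambda h))=0$, and the line edge otherwise. Per unit of weight, they cost at most 1 to activate, 1 to run in epoch 0, and 1 to run afterwards. The expected offline cost is therefore at most $6Z/\rho$ per block.

*Online cost.* Fix the algorithm's random bits and all earlier blocks. Let $X_0$ be the weight that is on in epoch 0. It is chosen before the algorithm learns whether the block is live, and it costs at least $X_0$. A live block costs at least a further $\rho(X-X_0)+\kappa Y$, whatever accuracies are chosen. The expected cost of the block is thus at least

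$$\mathbb E[X+(\kappa/\rho)Y\mid\text{live}].$$

Lemma 4 and $KGL\le D<2KGL$ give $3\,\mathbb EX+32K\,\mathbb EY\ge KGLZ/2$. Since $Y\le X$, we have $KY\le X+(\kappa/\rho)Y$. So the expected cost of the block is at least $KGLZ/70$.

Using $\rho K=\rho+\kappa$, we conclude that

$$\mathbb E\Big[\mathcal P(\bar I)-\frac{(\rho+\kappa)GL}{840}\,\mathcal P^*\Big]\ge\frac{KGLZ}{140}\cdot\frac T{T_0+1}.$$

The expectation is over both the input and the algorithm. Some fixed input therefore satisfies the same inequality. Finally, $840\cdot64<2^{16}$. □

### G. Proof of Proposition 1

Set $d=1$, $b=p=0$, $c_t=0$ and $s=o=T'/(16\gamma T)$. In each of the first $T'$ epochs, one of the two edges, chosen uniformly and independently, has $a=1$. The other has $a=0$. Afterwards the costs stay fixed. With previous-value predictions, $\Delta_a,V\le T'$.

Every online algorithm pays at least $T'/2$ in expectation. Keeping both edges on and always using the cheaper one costs $2(T+1)s\le T'/(4\gamma)$. Hence $\mathbb E[\mathcal P(\bar I)-\gamma\mathcal P^*]\ge T'/4$, and some fixed input attains this bound. □
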